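# Optimal Smoothness for Fair Scheduling with Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Online schedulers often see only predictions of job sizes. We study how the prediction error affects the max-stretch on a single machine. Zhao et al. (2025) gave an $O(\eta^3\sqrt P)$-competitive algorithm, where $\eta$ is the prediction error and $P$ the job size ratio, and asked whether the cubic dependence is optimal. From the same input, our algorithm Audited-EDF achieves $O(\eta\sqrt P)$. Both factors are optimal: no deterministic algorithm is $o(\eta)\cdot\sqrt P$-competitive or $\eta\cdot o(\sqrt P)$-competitive. The remaining factor $\eta$ comes entirely from uncertainty about the extreme job sizes. When these sizes and an error bound $\eta$ are known, the optimal deterministic ratio is
$$\Theta\left(\sqrt{P/\log(2+\sqrt P/\eta^2)}\right)$$
for all $P$ and $\eta$. In particular, knowing the size range suffices for an $O(\sqrt P)$ ratio, with no per-job predictions and no extra speed.

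## 1 Introduction

The *stretch* of a job is the time it spends in the system divided by its size. Minimizing the largest stretch is a standard way to share a machine fairly between small and large jobs. The classical online algorithms for this objective need exact sizes (Bender et al., 1998; 2002).

Zhao et al. (2025) replaced exact sizes by predictions. Their main theorem states that Relaxed-Greedy (RG) is $\sqrt3\,\eta^3\sqrt P$-competitive. They left open the question addressed here: *what is the best possible dependence on the prediction error?*

**Prediction errors.** Job $J_j$ has an unknown size $p_j^*$ and arrives with a prediction $p_j$. Write $\mathrm{err}(x,y)=\max\{x/y,y/x\}$, and let
$$\eta=\max_j \mathrm{err}(p_j,p_j^*),\qquad P=p^*_{\max}/p^*_{\min}.$$
At time 0 the scheduler receives estimates $m\le M$ of the extreme sizes. Their errors are
$$\lambda=\mathrm{err}(m,p^*_{\min}),\qquad \varphi=\mathrm{err}(M,p^*_{\max}).$$
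RG is given $m=\min_j p_j$ and $M=\max_j p_j$, and is not given $\eta$. We call this the *RG setting*. In it, $\lambda,\varphi\le\eta$.

**Competitive ratio, consistency, smoothness, and robustness.** An algorithm's ratio on an instance is its max-stretch divided by the offline optimum $S^*$. A bound on this ratio as a function of $\eta$ is a *smoothness* guarantee. Its value at $\eta=1$ is the *consistency*. A bound independent of $\eta$ is a *robustness* guarantee.

### Contributions

1. **Linear smoothness.** In the RG setting, we improve $O(\eta^3\sqrt P)$ to $O(\eta\sqrt P)$. Another choice of parameter gives $O(\eta\sqrt{P/\log 2P})$ whenever $\eta\le P^{1/10}$.

2. **Robustness at unit speed.** Our algorithm achieves $O(\sqrt{\lambda\varphi P})$ without reading any per-job prediction. The previous bound, for Predictive Relaxed-Greedy, was $O(\eta\max\{\eta,\varphi\}\sqrt{\lambda\varphi P})$.

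3. **Matching lower bounds.** Neither factor of $\eta\sqrt P$ can be reduced while the other is kept. For a known size range, we determine the optimal ratio up to a constant for every pair $(P,\eta)$.

The improvements are asymptotic. Our constants are larger than those of RG, and a decision takes polynomial rather than constant time.

## 2 Preliminaries

**Problem definition.** Finitely many jobs arrive over time at one unit-speed machine, and preemption is free. The scheduler learns of $J_j$ at its release time $r_j$ and learns $p_j^*$ at its completion time $C_j$. It does not know the number $n$ of jobs. A job is *active* between release and completion. The objective is $\max_j (C_j-r_j)/p_j^*$. Logarithms are to base 2.

**Related work.** For exact sizes, Bender et al. (1998; 2002) gave $O(\sqrt P)$-competitive algorithms. The $\Omega(P^{1/3})$ lower bound of Bender et al. (1998) was raised to $\Omega(P^{\sqrt2-1})$ by Legrand et al. (2008); see also Chekuri and Moseley (2009). For *mean* stretch with unknown sizes, Bansal et al. (2004) proved an $\Omega(\min\{n,P\})$ lower bound at unit speed. Multiplicative prediction errors have been studied for flow time by Azar et al. (2021), and for total completion time and makespan by Zhao and Zomaya (2026).

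The closest work is Zhao et al. (2025). Besides RG, they give a family with ratios $O(\eta^{2+2x}P^{1-x})$ for $0\le x\le\frac12$. Each of these bounds is at least $\eta\sqrt P$.

We use several earlier ideas:

- Earliest Deadline First (EDF), with deadlines inflated by a running estimate of the optimum, is due to Bender et al. (1998).
- A threshold near the geometric mean of the extreme sizes appears in Bender et al. (2002) and in RG.
- Classifying jobs by the service they have received is the idea of multilevel feedback queues.
- Our adversary extends the constructions of Bender et al. (1998) and Legrand et al. (2008), in which large jobs are followed by streams of smaller ones.

## 3 Online Scheduling with Predictions

We first describe the algorithm informally and then state its guarantees. Proofs are in Appendix A.

### 3.1 Algorithm Overview

Each job has a *level*, which is a rounded guess of its size. The level doubles whenever the job's service reaches it. We run EDF with relative deadlines proportional to the level and to an estimate $\sigma$ of the optimum.

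The difficulty is choosing $\sigma$. Predictions can overstate the optimum. So can the service observed so far, because an unfinished job may be large enough to tolerate a long wait.

We instead use an averaging argument in the spirit of Little's law. A schedule of max-stretch $\sigma$ has $O(\sigma)$ active jobs on average over any long interval, whatever their sizes. Hence a backlog of observed work that is spread over many jobs, and that *persists*, proves that the optimum is large. The algorithm audits its history for such backlogs and doubles $\sigma$ when it finds one.

### 3.2 Audited-EDF

The algorithm has a tolerance $\theta\in[1,\infty]$, with $1/\infty=0$. The *levels* are the numbers $m,2m,4m,\dots$. Set
$$\ell=\log\left(2+\frac{\sqrt{M/m}}{\theta^2}\right),\qquad X=\text{the least level}\ge\sqrt{mM\ell},\qquad c=\frac{8M}{X}.$$
Let $a_j$ be the service that $J_j$ has received so far. Thus $a_j=p_j^*$ for completed jobs and $a_j=0$ for unreleased jobs.

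**Definition 3.1 (Level and Deadline).** The level of an active job $J_j$ is the least level $x$ with $x>a_j$ and $x\ge p_j/\theta$. Its deadline under the estimate $\sigma$ is $r_j+c\sigma x$.

**Definition 3.2 (Audit).** For $x\in(0,\infty]$ and real $u$, the observed backlog is
$$B_x(u)=\sup_{v\le u}\Big\{\sum_{j:\,v\le r_j\le u}\min\{a_j,x\}-(u-v)\Big\}.$$
An estimate $\sigma$ *passes the audit* if the following hold for every real $v$.

- **(A1)** Some $u\in[v,v+2\sigma M)$ has $B_\infty(u)\le3\sigma\max\{a_j:r_j>v\}$, where $\max\emptyset=0$.
- **(A2)** For each level $x=2^{-i}X$ with $i\ge1$, some $u\in[v,v+c\sigma x/2)$ has $B_x(u)\le(4i-1)\sigma x$.

The audit uses only observed data and takes time polynomial in $n$ and $\log(2M/m)$. Indeed, each $B_x$ is piecewise linear with $O(n)$ pieces, and the threshold in (A1) changes only at release times. It therefore suffices to inspect the intervals on which a backlog exceeds its threshold.

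> **Algorithm 1: Audited-EDF with tolerance $\theta$**
>
> Set $\sigma\leftarrow1$. Whenever some job is active, execute the following *slot*.
>
> 1. Double $\sigma$ until it passes the audit (possibly zero times).
> 2. Select an active job with the earliest deadline.
> 3. Run it until it completes, a job is released, or its service reaches the next multiple of $m$.

**Theorem 3.3 (Competitive Ratio of Audited-EDF).** *For every $\theta\in[1,\infty]$, Audited-EDF has competitive ratio at most*
$$228\cdot\max\{1,\eta/\theta\}\cdot\sqrt{\lambda\varphi P/\ell}.$$

**Corollary 3.4 (The $O(\eta\sqrt P)$ Competitive Ratio).** *With $\theta=\infty$, Audited-EDF ignores the per-job predictions and is $228\sqrt{\lambda\varphi P}$-competitive. In the RG setting it is therefore $228\,\eta\sqrt P$-competitive.*

**Corollary 3.5 (Moderate Errors).** *In the RG setting, Audited-EDF with $\theta=(M/m)^{1/8}$ has ratio $O(\eta\sqrt{P/\log 2P})$ on all instances with $\eta\le P^{1/10}$.*

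*Remark 3.6.* If $m$ and $M$ are correct within constant factors, Corollary 3.4 gives robustness $O(\sqrt P)$, independent of $n$. This is compatible with the non-clairvoyant lower bound of $n$ in Zhao et al. (2025), whose instances have $P$ exponential in $n$.

## 4 Lower Bounds

We first show that Corollary 3.4 is optimal. Proofs are in Appendix B.

**Theorem 4.1 (Optimality of $\eta\sqrt P$).** *In the RG setting, no deterministic algorithm is*

1. *$\eta f(P)$-competitive for a nondecreasing $f$ with $f(P)=o(\sqrt P)$, or*
2. *$g(\eta)\sqrt P$-competitive for a function $g$ with $g(\eta)=o(\eta)$.*

By part 1, the logarithmic gain of Corollary 3.5 cannot hold for all errors. The next result shows that the logarithm in Theorem 3.3 has the right form.

**Theorem 4.2 (Tight Ratio for a Known Range).** *Fix $P,\eta\ge1$. Suppose the scheduler is told that $p^*_{\min}=1$, that $p^*_{\max}=P$, and that the error is at most $\eta$. The optimal deterministic competitive ratio is between $1/16$ and $228$ times*
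$$\sqrt{\frac{P}{\log(2+\sqrt P/\eta^2)}}.$$

With a known range, errors up to $P^{1/4-\epsilon}$ therefore cost only a constant factor, for any fixed $\epsilon>0$. From $\eta=P^{1/4}$ on, predictions give no asymptotic benefit. The latter statement also holds for randomized algorithms.

**Proposition 4.3 (Randomized Lower Bound).** *In the setting of Theorem 4.2, let $P$ be a perfect square and $\eta\ge P^{1/4}$. Every randomized algorithm has competitive ratio at least $\sqrt P/6$ against an oblivious adversary.*

## 5 Conclusion

The optimal smoothness in the RG setting, at consistency $O(\sqrt P)$, is linear in $\eta$. Once the size range is known, per-job predictions improve the deterministic ratio by a factor of at most $O(\sqrt{\log 2P})$.

Our algorithm needs an initial estimate of the largest size, so it does not cover the variant of Zhao et al. (2025) in which only the smallest size is estimated in advance. We also leave open the randomized ratio for small errors.

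## References

- Y. Azar, S. Leonardi, and N. Touitou. Flow time scheduling with uncertain processing time. *STOC*, 2021.
- N. Bansal, K. Dhamdhere, J. Könemann, and A. Sinha. Non-clairvoyant scheduling for minimizing mean slowdown. *Algorithmica*, 2004.
- M. A. Bender, S. Chakrabarti, and S. Muthukrishnan. Flow and stretch metrics for scheduling continuous job streams. *SODA*, 1998.
- M. A. Bender, S. Muthukrishnan, and R. Rajaraman. Improved algorithms for stretch scheduling. *SODA*, 2002.
- C. Chekuri and B. Moseley. Online scheduling to minimize the maximum delay factor. *SODA*, 2009.
- A. Legrand, A. Su, and F. Vivien. Minimizing the stretch when scheduling flows of divisible requests. *Journal of Scheduling*, 2008.
- T. Zhao, C. Xia, X. Chang, C. Li, W. Li, and A. Y. Zomaya. Competitive fair scheduling with predictions. *ICLR*, 2025.
- T. Zhao and A. Y. Zomaya. On smoothness bounds for non-clairvoyant scheduling with predictions. *ICLR*, 2026.

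## A Missing Proofs for Section 3

We first bound the estimate $\sigma$, and then the amount by which a job can miss its deadline. Put
$$S=2S^*\max\{1,p^*_{\max}/M\}\ge 2.$$
For $\sigma\ge S/2$, let $h_j=\sigma\min\{p_j^*,M\}$ and call $[r_j,r_j+h_j)$ the *$\sigma$-window* of $J_j$. Since $h_j\ge S^*p_j^*$, an optimal schedule runs each job inside its window. This gives the following fact.

> **(W)** The jobs whose $\sigma$-windows lie in an interval of length $L$ have total size at most $L$. Their windows have total length at most $\sigma L$.

**Lemma A.1 (Bound on the Estimate).** *Every $\sigma\ge S/2$ passes the audit at all times. Hence the algorithm's estimate never exceeds $S$.*

*Proof.* Let $N(u)$ be the set of jobs whose windows contain $u$. A job released in $[v,u]$ and not in $N(u)$ has its window inside $[v,u]$. By (W) and $a_j\le p_j^*$,
$$B_x(u)\le\sum_{j\in N(u)}\min\{a_j,x\}.\tag{1}$$

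We use two counting bounds.

- Let $I$ be an interval of length $\Lambda$. The windows of length at most $\Lambda$ that meet $I$ lie in an interval of length $3\Lambda$, so their total length is at most $3\sigma\Lambda$. Some $u\in I$ therefore lies in at most $3\sigma$ of them.
- The windows that contain a given point and have length in $(h/2,h]$ lie in an interval of length $2h$. There are therefore at most $4\sigma$ of them.

For (A1), take $I=[v+\sigma M,v+2\sigma M)$. All windows have length at most $\sigma M$, so some $u\in I$ has $|N(u)|\le3\sigma$. Every job in $N(u)$ has $r_j>u-\sigma M\ge v$. Now apply (1).

For (A2), the given interval has length $\Lambda=c\sigma x/2=2^{2-i}\sigma M$. Window lengths above $\Lambda$ fall into $\max\{0,i-2\}$ dyadic classes. So some $u$ in the interval has
$$|N(u)|\le3\sigma+4\sigma\max\{0,i-2\}\le(4i-1)\sigma.$$
Apply (1) again. Finally, the estimate starts at 1 and is doubled only while it is below $S/2$. $\square$

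**The busy interval.** The level, estimate and deadline *of a slot* are those used when its job is selected. A slot lasts at most $m$ and has no release in its interior. The level and the deadline of a job never decrease.

Fix a job. Let $t$ be its completion time, $d$ the deadline of its last slot, and $V=t-d$ its lateness. Assume $V>0$ through Lemma A.5.

Let $[t_0,t)$ be the longest interval ending at $t$ that consists of consecutive slots with deadlines at most $d$. Let $W$ be the set of jobs run in it.

Every job in $W$ has $r_j\ge t_0$. Otherwise the job was active just before $t_0$, so some slot ends at $t_0$. At the start of that slot the job was active and had deadline at most $d$. That slot would then extend the interval.

From now on we consider only slots in $[t_0,t)$. For $j\in W$, let $w_j$ be the service $J_j$ receives by time $t$, and let $x_j$ be the level of its last slot. Levels are multiples of $m$, so $w_j\le x_j$.

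For $u\in[t_0,t]$, let $b(u)$ be the service given during $[u,t)$ to jobs released by time $u$. Then
$$b(u)=\sum_{j\in W:\,r_j\le u}w_j-(u-t_0)=t-u-\sum_{j\in W:\,r_j>u}w_j.\tag{2}$$

Let $\bar x=\max_{j\in W}x_j$. For a level $x\le\bar x$, consider the last slot of level at least $x$. Let $s_x$ be its start time, $\sigma_x$ its estimate and $d_x$ its deadline. Also put
$$\rho_x=\max\{r_j:j\in W,\ x_j\ge x\}.$$
Both $\sigma_x$ and $\rho_x$ are nonincreasing in $x$, and $\rho_x\le s_x$.

**Lemma A.2 (Old Work Is Observed).** *For every level $x\le\bar x$, we have $\rho_x+c\sigma_xx\le d_x\le d$. Moreover, a job with $r_j\le s_x$ and $r_j<\rho_x+c\sigma_xx/2$ is not run in any slot of $[t_0,t)$ that starts after $s_x$.*

*Proof.* Let $J_k$ be the job run at $s_x$. This is its last slot, so $d_x=r_k+c\sigma_xx_k$ with $x_k\ge x$. If $r_k=\rho_x$, the first claim follows.

Otherwise $r_k<\rho_x$. Choose $j\in W$ with $r_j=\rho_x$ and $x_j\ge x$. The last slot of $J_j$ starts before $s_x$ and has an estimate $\sigma\le\sigma_x$. Job $J_k$ is active then, with level at most $x_k$. Since $J_j$ was selected,
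$$\rho_x+c\sigma x\le r_k+c\sigma x_k.$$
Thus $\rho_x-r_k\le c\sigma(x_k-x)\le c\sigma_x(x_k-x)$, which gives the first claim.

Now suppose a job with $r_j\le s_x$ is run in a later slot. That slot has level at most $x/2$, so at time $s_x$ the job was active with level at most $x/2$. Its deadline then was at least $d_x$. Hence $r_j+c\sigma_xx/2\ge\rho_x+c\sigma_xx$, which gives the second claim. $\square$

For levels $x\le\bar x$, define
$$\beta_x=\inf_{\rho_x\le u\le d}b(u),\qquad \nu(x)=\max\{x_j:j\in W,\ r_j>\rho_x+c\sigma_xx/4\},$$
and put $\beta_{2\bar x}=0$. By the definition of $\rho_x$, we have $\nu(x)\le x/2$. No job of $W$ is released after $\rho_m$, so (2) gives $\beta_m=V$.

**Lemma A.3 (Bound on Persistent Backlog).** *Let $x\le\bar x$ be a level.*

1. *If $x\ge X$, then $\beta_x\le3\sigma_x\nu(x)+m$.*
2. *If $x=2^{-i}X$ with $i\ge1$, then $\beta_x\le\beta_{2x}+4i\sigma_xx$.*

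*Proof.* Let $e=\rho_x+c\sigma_xx/2\le d$.

Suppose first that $s_x<e$. By Lemma A.2, only the slot starting at $s_x$ contributes to $b(s_x)$. So $\beta_x\le b(s_x)\le m$, and both parts hold.

Now suppose $s_x\ge e$. Let $a_j$ and $B$ refer to time $s_x$, when $\sigma_x$ passes the audit. By Lemma A.2,
$$\sum_{j\in W:\,r_j<e}(w_j-a_j)\le m.\tag{3}$$

*Part 1.* Apply (A1) with $v=\rho_x+c\sigma_xx/4$. Since $2\sigma_xM=c\sigma_xX/4\le c\sigma_xx/4$, the resulting point $u$ lies in $[\rho_x,e)$. A job with $r_j>v$ and $a_j>0$ belongs to $W$, so it has $a_j\le x_j\le\nu(x)$. By (2) and (3),
$$\beta_x\le b(u)\le B_\infty(u)+m\le3\sigma_x\nu(x)+m.$$

*Part 2.* Apply (A2) with $v=\rho_x$. Since $m\le\sigma_xx$, we obtain $u\in[\rho_x,e)$ with $B_x(u)+m\le4i\sigma_xx$.

If $x=\bar x$, all jobs of $W$ have $a_j\le x$. Then (2) and (3) give $b(u)\le B_x(u)+m$, as required.

Otherwise, take any $u'\in[\rho_{2x},d]$. If $u'\ge\rho_x$, then $\beta_x\le b(u')$. If $u'<\rho_x$, note that the jobs of $W$ released after $u'$ have $a_j\le x_j\le x$. Therefore
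$$b(u)-b(u')=\sum_{j\in W:\,u'<r_j\le u}w_j-(u-u')\le B_x(u)+m.$$
In both cases $\beta_x\le b(u')+4i\sigma_xx$. Take the infimum over $u'$. $\square$

**Lemma A.4 (Lateness without Predictions).** *For every level $x\le\bar x$, we have $\beta_x\le11\sigma_x\max\{x,X\}$. In particular, $V\le11SX$.*

*Proof.* For $x\ge X$, part 1 of Lemma A.3 gives $\beta_x\le\frac32\sigma_xx+m\le3\sigma_xx$.

For $x<X$, apply part 2 to $x,2x,4x,\dots$ until the level $\min\{X,2\bar x\}$ is reached. All estimates involved are at most $\sigma_x$, so
$$\beta_x\le3\sigma_xX+4\sigma_xX\sum_{i\ge1}i2^{-i}=11\sigma_xX.$$
For the last claim, take $x=m$ and use Lemma A.1. $\square$

This already suffices for Corollary 3.4. With useful predictions, we can also show that a backlog needs time to descend through the levels.

**Lemma A.5 (Lateness with Predictions).** *Let $R=c/(\theta\eta)$. Then $V\le2m+22SX/\log(2+R)$.*

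*Proof.* If $R\le2$, the claim follows from Lemma A.4. So assume $R>2$ and $V>2m$.

Call $j\in W$ *deferrable* if its $S$-window ends after $d$. Such a job exists, since otherwise (W) would give $t-t_0=\sum_{j\in W}w_j\le d-t_0$. Let $J_k$ be a deferrable job with the latest release time, and put $z=x_k$.

For $u\in[r_k,d]$, the jobs of $W$ released after $u$ have total size at most $d-u$, by (W). So (2) gives $b(u)\ge V$. As $\rho_z\ge r_k$, we obtain
$$\beta_x\ge V\quad\text{for all levels }x\le z.\tag{4}$$
We also have $p_k^*\le\eta p_k\le\eta\theta z$. Together with Lemma A.2, this gives
$$c\sigma_zz\le d-\rho_z\le d-r_k<S\min\{\eta\theta z,M\}.\tag{5}$$
In particular, $\sigma_z<S/R$.

**Case 1 ($z\le X\sqrt R$).** By (4) and Lemma A.4,
$$V\le11\sigma_z\max\{z,X\}\le11SX/\sqrt R.$$

**Case 2 ($z>X\sqrt R$).** Put $z_0=z$, and put $z_{i+1}=\nu(z_i)$ as long as $z_i\ge X$. By (4) and Lemma A.3,
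$$3\sigma_{z_i}z_{i+1}\ge V-m>V/2.$$
Thus $z_{i+1}$ is nonzero, so it is a level, and it is at most $z_i/2$. By the definition of $\nu$,
$$\rho_{z_{i+1}}-\rho_{z_i}>\frac{c\sigma_{z_i}z_i}{4}\ge\frac{cV}{24}\cdot\frac{z_i}{z_{i+1}}\ge\frac{cV}{24}\log\frac{z_i}{z_{i+1}}.$$
The sequence ends at a level below $X$. Summing and using (5),
$$SM>d-\rho_z\ge\frac{cV}{24}\log\frac zX\ge\frac{cV}{48}\log R.$$
Since $M/c=X/8$, we get $V\le6SX/\log R$.

For $R\ge2$, both $\sqrt R$ and $\log R$ are at least $\frac12\log(2+R)$. The claim follows in both cases. $\square$

*Proof of Theorem 3.3.* Put $\gamma=\max\{1,\eta/\theta\}$ and $D=\sqrt{M/(m\ell)}$. The choice of $X$ gives $X<2m\ell D$ and $4D<c\le8D$. Also $\ell\le4M/m$, so $SD\ge1$.

Let $\zeta=\sqrt{M/m}/\theta^2$, so that $\ell=\log(2+\zeta)$. We claim that $\log(2+c/\theta^2)\ge\ell/2$. If $\zeta\le2$, then $\ell\le2$ and the claim is clear. If $\zeta>2$, then $\ell\le\zeta$, so $c/\theta^2\ge4\zeta/\sqrt\ell\ge\sqrt\zeta$, and the claim again follows.

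Since $R\ge c/(\gamma\theta^2)$, concavity of the logarithm gives $\log(2+R)\ge\ell/(2\gamma)$. By Lemma A.5, every job has lateness at most
$$2m+88\gamma SDm\le90\gamma SDm.$$

The last slot of $J_j$ has level at most $\max\{m,2p_j^*,2p_j/\theta\}\le m+2\gamma p_j^*$, and estimate at most $S$. Therefore
$$C_j-r_j\le8DS(m+2\gamma p_j^*)+90\gamma SDm\le114\,\gamma SD\max\{p_j^*,m\}.$$
Dividing by $p_j^*S^*$ bounds the competitive ratio by
$$\frac{228\gamma}{\sqrt\ell}\cdot\left(\sqrt M\max\Big\{1,\frac{p^*_{\max}}M\Big\}\right)\cdot\left(\frac1{\sqrt m}\max\Big\{1,\frac m{p^*_{\min}}\Big\}\right).$$
The two factors in parentheses equal $\sqrt{\varphi p^*_{\max}}$ and $\sqrt{\lambda/p^*_{\min}}$. $\square$

*Proof of Corollaries 3.4 and 3.5.* For $\theta=\infty$, we have $\ell=\gamma=1$, and $\sqrt{\lambda\varphi}\le\eta$ in the RG setting.

For Corollary 3.5, $\eta\le P^{1/10}$ gives $M/m\ge P/\eta^2\ge P^{4/5}$. Hence $\theta\ge\eta$ and $\ell\ge\log(2+P^{1/5})$. $\square$

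## B Missing Proofs for Section 4

Every instance below has a special job $J$, released at time 0, and a *stream* of other jobs. The stream starts at time 0. A stream job of size $x$ released at time $T$ is followed by the next one at time $T+x$. These release times, together with the end of the stream, are the *checkpoints*. Stream jobs have exact predictions unless stated otherwise.

Let $a(T)$ be the service that the algorithm gives $J$ by time $T$. We use three facts.

- **(F1)** At a checkpoint $T$, the stream jobs released before $T$ have at least $a(T)$ unfinished work, since their total size is $T$.
- **(F2)** If $J$ has size $y$ and all stream jobs have size at least $x$, then $S^*\le1+y/x$. To see this, run $J$ first and then the stream in order.
- **(F3)** If $J$ has size $y$ and the stream ends at $T$, then $S^*\le1+T/y$. To see this, run $J$ last.

We sometimes add *padding* jobs so that the announced extreme sizes or predictions occur. They are released far apart and long after all other jobs. They affect neither $S^*$ nor the algorithm's earlier decisions.

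**The cascade.** Fix a deterministic algorithm, its initial information, and a prediction for $J$. Fix $Z$ and sizes $\xi_i=\xi_0/2^i$ for $0\le i\le k$, with $1\le\xi_k\le\xi_0\le Z$. Give $J$ size $Z$. In stage $i$, the stream jobs have size $\xi_i$.

- Stage 0 ends at the first checkpoint $T$ with $a(T)\ge\xi_0$.
- Stage $i\ge1$ ends at the first checkpoint after its start by which all stream jobs of earlier stages are complete.

If stage $k$ ends at time $T$, we append $\lceil T+Z\rceil$ unit jobs to the stream. The result is the *final instance*.

For a checkpoint $T$ of stages $0,\dots,k$, let
$$y(T)=\min\{Z,\max\{\xi_0,2a(T)\}\}.$$
The *probe at $T$* is the instance in which the stream ends at $T$ and $J$ has size $y(T)$. Either $y(T)>a(T)$ or $y(T)=Z$. So until time $T$ the algorithm behaves on the probe exactly as on the cascade. A checkpoint is *interior* if it lies strictly inside a stage.

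**Lemma B.1 (Cascade).** *Let $c_1\ge1$.*

1. *If the algorithm has ratio at most $c_1$ on the probes at all interior checkpoints before a checkpoint $T$ of stages $0,\dots,k$, then $T\le5(k+1)c_1y(T)$.*
2. *If it has ratio at most $c_1$ on the probes at all interior checkpoints, then stage $k$ ends, and the ratio on the final instance is at least*
$$\min\left\{\frac Z{2\xi_k},\ \frac{\xi_0}8,\ \frac Z{80(k+1)c_1}\right\}.$$

*Proof.* *Part 1.* Let $T'<T$ be an interior checkpoint of stage $i$, and let $T_i$ be the start of that stage. On the probe at $T'$, some job of size at most $2\xi_i$, released by $T_i$, is unfinished at $T'$. For $i=0$ this job is $J$. For $i\ge1$ it is a job of stage $i-1$.

By (F2), the optimum of the probe is at most $2y(T')/\xi_i$. Hence
$$\frac{T'-T_i}{2\xi_i}\le\frac{2c_1y(T')}{\xi_i},$$
so $T'-T_i\le4c_1y(T)$. Consecutive checkpoints are at most $\xi_0\le c_1y(T)$ apart. Each stage therefore occupies at most $5c_1y(T)$ time before $T$.

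*Part 2.* Since $y\le Z$, part 1 shows that stage $k$ ends at some time $T$. Put $a=a(T)\ge\xi_0$. Then $y(T)\le2a$, so $T\le10(k+1)c_1a$.

Let $L=\lceil T+Z\rceil$, and let $c_2$ be the ratio on the final instance. By (F3), the optimum of that instance is at most $2L/Z$.

If a job of stage $k$ is unfinished at time $T+L$, its stretch is at least $L/\xi_k$. Then $c_2\ge Z/(2\xi_k)$.

Otherwise, by (F1), the unit jobs have at least $a$ unfinished work at time $T+L$. The last of them to finish has stretch at least $a$. Therefore
$$a\le\frac{2c_2L}Z\le\frac{4c_2(T+Z)}Z\le4c_2+\frac{40(k+1)c_1c_2}{Z}\,a.$$
One of the last two terms is at least $a/2$. So $c_2\ge\xi_0/8$ or $c_2\ge Z/(80(k+1)c_1)$. $\square$

*Proof of Theorem 4.1.* Let $q$ be a large power of two. In both parts we announce the extreme predictions $m=1$ and $M=q^2$, predict size $q^2$ for $J$, and take $Z=q^2$. The final instance then has exact predictions and $P=q^2$.

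*Part 1.* Take $k=0$ and $\xi_0=q$. Pad each probe with a job of size $q$ and prediction 1. At an interior checkpoint, $y(T)\in[q,2q]$, so the probe has $\eta=q$ and $P\le2$. Lemma B.1 with $c_1=qf(2)$ gives
$$f(q^2)\ge\min\{q/8,\ q/(80f(2))\}.$$
Thus $f(P)$ is not $o(\sqrt P)$.

*Part 2.* Suppose the algorithm is $g(\eta)\sqrt P$-competitive with $g(\eta)=o(\eta)$. Necessarily $g(1)\ge1$. Fix the following constants, all independent of $q$:

- a power of two $K>8g(1)$, and $k=2\log K$;
- a positive $\epsilon<1/(80(k+1)g(1))$;
- a number $\eta_0\ge2$ such that $g(\eta)\le\epsilon\eta$ for all $\eta\ge\eta_0$.

Run the cascade with $\xi_0=Kq$, so that $\xi_k=q/K$. Take $q$ large enough that $\epsilon q\ge1$ and $q\ge K\eta_0$.

**Step 1: the algorithm gives $J$ substantial service.** Consider a checkpoint with $y=y(T)\le q^2/\eta_0$. Pad its probe with a job of prediction 1 and size $q^2/y$, which is at most $\xi_k$. This probe has error $q^2/y\ge\eta_0$ and size ratio $y^2/q^2$. The algorithm's ratio on it is at most
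$$g(q^2/y)\cdot y/q\le\epsilon q.$$

If every checkpoint had $y(T)\le q^2/\eta_0$, Lemma B.1 would give a ratio of at least
$$\min\{Kq/8,\ q/(80(k+1)\epsilon)\}>g(1)q$$
on the final instance. This is impossible.

So there is a first checkpoint $T$ with $y(T)>q^2/\eta_0$. It is positive, because $y(0)=Kq\le q^2/\eta_0$. Comparing with the preceding checkpoint gives
$$\frac{q^2}{2\eta_0}<a(T)\le\frac{q^2}{2\eta_0}+Kq<q^2.$$
Part 1 of Lemma B.1 gives $T\le5(k+1)\epsilon q\cdot q^2\le q^3$.

**Step 2: this service is costly if $J$ is much larger.** Job $J$ is unfinished at $T$, so we may change its size to $q^3$ without affecting the schedule before $T$.

From time $T$, continue the stream in rounds $i=0,\dots,\log q$. Round $i$ lasts $q^3/2^i$. Its jobs have size $z_i=q/4^i$ and prediction $\max\{1,z_i\}$. Let $I_i$ be the instance that stops after round $i$, padded with a job of size $q$ and prediction 1.

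The instance $I_i$ has error exactly $q$, and its sizes lie in $[z_i/K,q^3]$. Its stream ends by time $3q^3$, so $S^*\le4$ by (F3). The algorithm's max-stretch on $I_i$ is therefore at most
$$4\sqrt K\,g(q)\,q\,2^i.\tag{6}$$

We claim that, for large $q$, all stream jobs released before round $i$ finish by the end of round $i$. Those unfinished at the start of the round have size at most $Kz_i$. For $i=0$ this holds because $\xi_0=Kq$. For $i\ge1$ it holds by induction, because $z_{i-1}=4z_i\le Kz_i$. If one of them survived the round, its stretch on $I_i$ would be at least
$$\frac{q^3/2^i}{Kz_i}=\frac{q^22^i}K.$$
This exceeds (6) once $g(q)<q/(4K^{3/2})$, which proves the claim.

In the last round, $2^i=q$ and $z_i=1/q$. By the claim and (F1), when this round ends, jobs of size $1/q$ have more than $q^2/(2\eta_0)$ unfinished work. One of them has stretch at least $q^3/(2\eta_0)$. By (6), $g(q)\ge q/(8\eta_0\sqrt K)$. For large $q$, this contradicts $g(\eta)=o(\eta)$. $\square$

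*Proof of Theorem 4.2.* The upper bound is Theorem 3.3 with $m=1$, $M=P$ and $\theta=\eta$.

For the lower bound, we may assume $P\ge4$, since every ratio is at least 1. Put $\ell=\log(2+\sqrt P/\eta^2)$, and run the cascade with
$$Z=P,\qquad \xi_0=\max\{\sqrt P,P/\eta^2\},\qquad k=\lceil\log(\xi_0/\sqrt P)\rceil.$$
Then $1\le\xi_k\le\sqrt P$ and $k+1\le3\ell$.

Predict size $\sqrt{\xi_0P}$ for $J$. This prediction has error at most $\eta$ for every size in $[\xi_0,P]$. Pad all instances with exactly predicted jobs of sizes 1 and $P$. The probes and the final instance are then all admissible.

If the algorithm is $c_1$-competitive, Lemma B.1 gives
$$c_1\ge\min\{\sqrt P/8,\ P/(240\,\ell c_1)\}.$$
Hence $c_1\ge\frac1{16}\sqrt{P/\ell}$. $\square$

*Proof of Proposition 4.3.* Let $P=q^2$ and predict size $q^{3/2}$ for $J$. Consider two instances, both padded with exactly predicted jobs of sizes 1 and $P$.

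- In the first, $J$ has size $q$ and the stream consists of $q$ jobs of size $q$. By (F2), $S^*\le2$.
- In the second, $J$ has size $q^2$ and the same stream is followed by $q^2$ unit jobs. By (F3), $S^*\le3$.

Both instances have error $\sqrt q\le\eta$. Let $E$ be the event that $J$ receives at least $q$ units of service by time $q^2$. Before time $q^2$, the instances are indistinguishable until $J$ has received $q$ units. So $E$ has the same probability in both.

If $E$ fails in the first instance, $J$ has stretch at least $q$.

If $E$ holds in the second instance, then by (F1) the stream has at least $q$ unfinished work at time $2q^2$. Either a job of size $q$ is still unfinished, or all of this work belongs to unit jobs. In both cases some job has stretch at least $q$.

One of $E$ and its complement has probability at least $1/2$. The expected ratio is therefore at least $q/6$ on one of the two instances. $\square$
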